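\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the Shape of the Stability Region of a Relay-Assisted Multiple Access Scheme with Channel Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two random access sources helped by one relay, on a collision channel whose erasures are correlated in time. We show that the stability region can locally be any open set. For fixed transmission probabilities, and on any compact part of an explicit triangle of arrival rates, each open set is obtained exactly from an erasure process driven by a countable Markov chain common to all links. With a finite chain, the network can be made stable on one and unstable on the other of any two disjoint compact subsets of the triangle. We also give an example with independent links, only one of which has memory, where adding traffic stabilizes an unstable network.
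\end{abstract}

\section{Introduction}\label{sec:intro}

The study of relaying goes back to van der Meulen~\cite{meulen}. In network layer cooperation~\cite{sadek}, a relay stores the packets that the destination has missed and forwards them later. With bursty sources the measure of performance is the stability region. Under random access this region is hard to compute, because the queues interact~\cite{rao,szp}.

Pappas, Kountouris, Ephremides and Traganitis~\cite{pket} gave inner and outer bounds for two sources and one relay on a collision channel with erasures. The exact region for one source and a relay with its own traffic is given in~\cite{partial}, and two relays fed by saturated sources are treated in~\cite{dp}. In these works the links have no memory. Two-user ALOHA over Gilbert--Elliott links, without a relay, is studied in~\cite{fanous}.

Both bounds of~\cite{pket} are monotone: with any rate pair they contain all smaller pairs. Stability regions in general need not be monotone. Dumas~\cite{dumas} found a multiclass network with non-monotone stability conditions, and Feige~\cite{feige} found an adaptive routing network that is stable at low and at high injection rates but not in between. Gamarnik~\cite{gamarnik} showed that suitable scheduling policies make stability undecidable. In those examples the routes, the classes or the scheduling rule are designed for the purpose.

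Here we keep the three queues and the protocol of~\cite{pket}, and ask which shapes the stability region can take when the fading has memory. One would expect little freedom. The fading is independent of the traffic, and each node reacts only to whether its own queue is empty. Without the relay, more arrivals can only lengthen the queues, whatever the fading.

We prove that with the relay every open set occurs, on any compact part of an explicit triangle of rates. The construction uses a countable-state Markov fading process with dependent links. Finite-state processes already give regions with arbitrarily many components, and a single Gilbert--Elliott link is enough to destroy monotonicity. The cause is that, with memory, the share of one source's traffic that passes through the relay depends on when the other source is backlogged. We use the dominant systems of~\cite{rao}, an approximation in the manner of Bernstein polynomials, and a successive correction of errors like that in the Bernoulli factory of Keane and O'Brien~\cite{keane}.

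Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:dominance} and~\ref{sec:construction} prove the general theorems. Section~\ref{sec:numerical} works out the numerical example, and Section~\ref{sec:conclusions} concludes.

\section{System Model}\label{sec:model}

As in~\cite{pket}, two sources $S_1,S_2$ send packets to a destination $D$ with the help of a half-duplex relay $R$, which has no traffic of its own. The indices $0$ and $3$ stand for $R$ and $D$. Time is slotted, buffers are infinite, and $Q_i^t$ is the queue length of node $i$ at the start of slot $t$. The queues start empty.

At the end of slot $t$, source $S_i$ receives $A_i^t\sim\mathrm{Bernoulli}(\lambda_i)$ packets. In every slot, node $i\in\{0,1,2\}$ tosses a coin $U_i^t\sim\mathrm{Bernoulli}(q_i)$, where $0<q_i<1$. It transmits if $T_i^t=U_i^t\one\{Q_i^t>0\}$ equals one. All arrivals and coins are independent.

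Simultaneous transmissions fail. A lone transmission of node $i$ is decoded by node $k$ if the link state $H_{ik}^t\in\{0,1\}$ equals one. A packet decoded by $D$ leaves the network, and a source packet decoded only by $R$ moves to the relay queue. We say that $S_i$ is \emph{connected} if $G_i^t=\max(H_{i3}^t,H_{i0}^t)=1$. With $j=3-i$, and omitting the slot index on the right,
\begin{align}
Q_i^{t+1}-Q_i^t&=A_i-G_iT_i(1-T_j)(1-T_0),\qquad i=1,2,\label{eq:source}\\
Q_0^{t+1}-Q_0^t&=(1-T_0)\sum_{i=1}^2H_{i0}(1-H_{i3})T_i(1-T_j)-H_{03}T_0(1-T_1)(1-T_2).\label{eq:relay}
\end{align}

Our only change to the model is in the law of the link states. A \emph{fading process} is a stationary, irreducible, aperiodic and positive recurrent Markov chain $\xi^t$ on a countable set, independent of the arrivals and coins, such that the five link states in slot $t$ are functions of $\xi^t$. It does not depend on $\lambda=(\lambda_1,\lambda_2)$. It is \emph{finite-state} if the set is finite. We write $p_{ik}=\Pr[H_{ik}^t=1]$. Link states that are independent across links and slots give the model of~\cite{pket}.

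We use the notion of stability of~\cite{szp,pket}.

\begin{definition}
A queue is \emph{stable} if its length converges in distribution to a finite random variable. It is \emph{unstable} if the laws of its lengths are not tight. The \emph{stability region} $\mathcal R$ is the set of $\lambda$ at which all three queues are stable.
\end{definition}

By Loynes' theorem~\cite{loynes}, a single queue with jointly stationary and ergodic arrivals and service opportunities is stable if the arrival rate is below the service rate. We also use Foster's criterion~\cite{mt}: if a nonnegative function of a Markov chain has mean increment at most $-c<0$ outside a finite set, then the mean time to reach that set is at most $1/c$ times the initial value of the function.

\section{Main Results}\label{sec:main}

Define
\[
\mu_1=(1-q_0)q_1(1-q_2),\qquad \mu_2=(1-q_0)q_2(1-q_1),\qquad
\rho(\lambda)=\frac{\lambda_1}{\mu_1}+\frac{\lambda_2}{\mu_2},
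\]
and the open triangles
\[
\mathcal W=\{\lambda:\lambda_1>0,\ \lambda_2>0,\ \rho(\lambda)<1\},\qquad
\mathcal W'=\{\lambda:\lambda_1>q_0,\ \lambda_2>0,\ \rho(\lambda)<1/3\}.
\]
The second is nonempty when $q_0<\mu_1/3$. We use it to meet the assumption of~\cite{pket} that the relay has a better link to $D$ than the sources.

\begin{theorem}\label{thm:open}
Fix $q_0,q_1,q_2\in(0,1)$. For every compact set $\mathcal K\subset\mathcal W$ and every open set $\mathcal O\subset\mathbb R^2$, there is a fading process for which
\[
\mathcal R\cap\mathcal K=\mathcal O\cap\mathcal K .
\]
At every point of $\mathcal K\setminus\mathcal O$, including those on the boundary of $\mathcal O$, the relay queue is unstable. If $\mathcal K\subset\mathcal W'$, the process can be chosen with $p_{03}>\max(p_{13},p_{23})$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:construction}.
\end{proof}

For example, the network can be stable at every rational point of a square in $\mathcal W$ and yet unstable on $99\%$ of its area.

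\begin{theorem}\label{thm:finite}
Fix $q_0,q_1,q_2\in(0,1)$. For any disjoint compact sets $\mathcal K_s,\mathcal K_u\subset\mathcal W$, there is a finite-state fading process for which the network is stable on $\mathcal K_s$ and the relay queue is unstable on $\mathcal K_u$. If both sets lie in $\mathcal W'$, the process can be chosen with $p_{03}>\max(p_{13},p_{23})$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:construction}.
\end{proof}

If $\mathcal K_s$ consists of $n$ points and $\mathcal K_u$ of small circles around them, then $\mathcal R$ has at least $n$ connected components. The links in these two theorems depend on one another. In the next theorem they do not.

\begin{theorem}\label{thm:GE}
Let $q_1=q_2=1/2$ and $q_0=0.015$. Let the links be independent, with $p_{03}=1$, $p_{13}=p_{23}=1/2$, $p_{10}=1/20$ and $p_{20}=0$. Let $H_{13}$ be a two-state Markov chain that changes state with probability $\varepsilon\in(0,10^{-5}]$ in each slot, and let the other links be memoryless. Then the relay queue is unstable at $\lambda=(0.02364,\,0)$, and the network is stable at $\lambda=(0.02364,\,0.1182)$.
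\end{theorem}
\begin{proof}
See Section~\ref{sec:numerical}.
\end{proof}

\section{Stability Conditions: Stochastic Dominance Analysis}\label{sec:dominance}

In this section we reduce stability to the sign of one function of $\lambda$. We assume that
\begin{equation}\label{eq:standing}
\lambda_i<\mu_i\Pr[G_i^t=1]\quad(i=1,2),\qquad p_{03}>0 .
\end{equation}
Both dominant systems use the same arrivals, coins and link states as the original system.

\subsection{The first dominant system: all nodes transmit dummy packets}

Here the source queues $\bar Q=(\bar Q_1,\bar Q_2)$ obey
\[
\bar Q_i^{t+1}=\bigl(\bar Q_i^t-G_iU_i(1-U_j)(1-U_0)\bigr)^++A_i .
\]
By induction, $Q_i^t\le\bar Q_i^t$. Fix a fading state $\xi^*$, and let $o$ be the state $(\xi,\bar Q)=(\xi^*,0)$. The chain $(\xi^t,\bar Q^t)$ is tight by Loynes' theorem. The state $o$ is accessible from every state, by stopping the arrivals and serving the queues in turn. Hence $o$ is positive recurrent and is reached almost surely. The visits to $o$ cut time into i.i.d.\ \emph{cycles}, whose lengths $\Lambda_k$ have finite mean.

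\subsection{The second dominant system: $R$ transmits dummy packets}

Here $T_0$ is replaced by $U_0$ in (\ref{eq:source}). The source queues are again bounded by $\bar Q$, so they are empty at the start of each cycle. Let $I^t\in\{-1,0,1\}$ be the right-hand side of (\ref{eq:relay}) in this system, also with $T_0=U_0$, and let $J_k$ be its sum over cycle $k$. The \emph{drift} is
\[
\Delta(\lambda)=\E J_1/\E\Lambda_1 .
\]
It is both the long-run average and the steady-state mean of $I^t$. From equal source queues, this system and the original one agree for as long as the relay queue of the original is nonempty.

Let $o_0$ be the state of the chain $(\xi,\bar Q,Q_1,Q_2,Q_0)$ in which $\xi=\xi^*$ and all queues are empty.

\begin{lemma}\label{lem:criterion}
Assume (\ref{eq:standing}). If $\Delta(\lambda)<0$, the network is stable. If $\Delta(\lambda)>0$, or more generally if $o_0$ is not positive recurrent, the relay queue is unstable.
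\end{lemma}
\begin{proof}
The state $o_0$ is accessible from every state. It is aperiodic, because $\xi$ is aperiodic and the queues stay empty when nothing arrives. If $o_0$ is not positive recurrent then no state is, so the probability of each finite set tends to zero. All coordinates except $Q_0$ are tight, and hence $Q_0^t\to\infty$ in probability.

Let $X_k$ be the relay queue length at the start of cycle $k$. This is a Markov chain. We always have $|X_{k+1}-X_k|\le\Lambda_k$, and $X_{k+1}-X_k=J_k$ when $X_k\ge\Lambda_k$. By dominated convergence, its mean increment at $x$ tends to $\E J_1$ as $x\to\infty$.

Suppose $\Delta<0$. By Foster's criterion and the accessibility of $0$, the chain $X$ reaches $0$ almost surely and returns to it in finite mean time. By Wald's identity the same holds for $o_0$. The queues therefore converge in distribution.

Suppose $\Delta>0$. Almost surely $(J_1+\dots+J_k)/k\to\E J_1>0$ and $\Lambda_k/k\to0$. For large $x$, it follows that with positive probability $x+J_1+\dots+J_{k-1}\ge\Lambda_k$ for all $k$. On that event $X$, started from $x$, never reaches $0$. Since $\Delta>0$, some source with positive rate can pass packets to $R$. Arbitrarily large values of $X$ are thus accessible from $0$, by keeping $U_0=0$ for long enough. Hence $o_0$ is transient.
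\end{proof}

\emph{Drift discussion:} In the second dominant system, more arrivals give longer source queues. If $\lambda_2=0$, then $I^t$ is nondecreasing in $Q_1^t$, so $\Delta(\lambda_1,0)$ is nondecreasing for every fading process. If the fading is memoryless, the flow into the relay is the nonnegative linear combination of $\lambda_1,\lambda_2$ computed in~\cite{pket}, while the flow out is nonincreasing in both rates. So $\Delta$ is again nondecreasing. A non-monotone drift needs both channel memory and a second source.

\section{Fading Processes with a Prescribed Drift}\label{sec:construction}

We show that any smooth function is, up to a positive factor, the drift of some fading process. Enclose the given compact sets in a closed triangle with nonempty interior,
\[
K=\{\lambda:\lambda_1\ge\eta_1,\ \lambda_2\ge\eta_2,\ \rho(\lambda)\le\rho_0\}\subset\mathcal W,
\]
and fix $\alpha\in(\rho_0,1)$. When the sets lie in $\mathcal W'$, take $K\subset\mathcal W'$ and $\alpha<1/3$. We write $\|\cdot\|_k$ for the $C^k(K)$ norm of a function of $\lambda$. The positive constants $c,C$ may change from line to line. They depend only on the $q_i$, $K$, $\alpha$ and the integers $a,b,b',d$ fixed below.

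\subsection{Preliminary estimates}

Call a slot \emph{clear} if both sources are connected. Call a finite string of slots \emph{admissible} if at least a fraction $\alpha$ of each of its suffixes is clear. Suffixes and concatenations of admissible strings are admissible.

\begin{lemma}\label{lem:forget}
There are $\zeta>0$ and $r<1$ such that the following holds, with $\Psi(x)=\exp(\zeta(x_1/\mu_1+x_2/\mu_2))$. Let $\lambda\in K$, let the link states in slots $s,\dots,t-1$ be fixed and admissible, and let $\bar Q^s=x$. Then
\begin{equation}\label{eq:lyap}
\E\Psi(\bar Q^t)\le r^{t-s}\Psi(x)+C .
\end{equation}
If $x=0$ and $j\le t-s$, then
\begin{equation}\label{eq:forget}
\Pr[\bar Q^u\ne0\text{ for all }u\in[t-j,t]]\le Cr^j .
\end{equation}
\end{lemma}
\begin{proof}
Put $\delta=(\alpha-\rho_0)/2$. The increments of $\bar Q_1/\mu_1+\bar Q_2/\mu_2$ are bounded. Their conditional mean is at most $\rho_0$, and at most $\rho_0-1$ in a clear slot with $\bar Q\ne0$. For small $\zeta$, one slot therefore multiplies $\Psi$ in conditional mean by at most
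\[
\exp\bigl(\zeta(\rho_0+\delta-\one\{\text{clear},\ \bar Q\ne0\})\bigr).
\]
Let $r=e^{-\zeta\delta}$. The paths whose last visit to $0$ in $[s,t]$ is at time $t-i$ contribute at most $e^\zeta r^i$ to $\E\Psi(\bar Q^t)$. Those with no visit contribute at most $r^{t-s}\Psi(x)$. Summing over $i\ge0$ gives (\ref{eq:lyap}). Summing over $i>j$ and using $\Psi\ge1$ gives (\ref{eq:forget}).
\end{proof}

An expectation that involves finitely many slots is a polynomial in $\lambda$. Markov's inequality for convex bodies~\cite{wilhelmsen} states that $\max_K|\nabla P|\le Cn^2\max_K|P|$ for polynomials $P$ of degree at most $n$, where $n\ge1$. Thus
\begin{equation}\label{eq:markov}
\|P\|_3\le Cn^6\|P\|_0 .
\end{equation}

Let $V$ denote a single queue with Bernoulli arrivals of rate $\lambda_2$ and service probability $\mu_2$, that is, $\bar Q_2$ over clear slots. Let $\tau$ be its passage time from $1$ to $0$. This time has an exponential tail, uniformly on $K$. Its mean is $1/(\mu_2-\lambda_2)$ and its variance is smooth on $K$.

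Put $\pi_j=\Pr[V_j=0\mid V_0=0]$, which tends to $\pi=1-\lambda_2/\mu_2$. Two copies of $V$ started empty one slot apart agree once the larger one has emptied, so (\ref{eq:forget}) gives $\|\pi_{j+1}-\pi_j\|_0\le Cr^j$. By (\ref{eq:markov}),
\begin{equation}\label{eq:pi}
\sum_{j\ge0}\|\pi_j-\pi\|_2\le C .
\end{equation}

\begin{lemma}\label{lem:score}
Let $\Phi$ be a fixed function, of polynomial growth, of $n$ independent variables, each of which is an arrival indicator, a coin or a copy of $\tau$. At each $\lambda\in K$, every partial derivative of order $k\le2$ of $\E\Phi$ has absolute value at most $Cn^{k/2}(\E\Phi^2)^{1/2}$.
\end{lemma}
\begin{proof}
The probability that $\tau=j$ is a sum of products of $j$ transition probabilities, each affine in $\lambda_2$ and bounded away from zero on $K$. Its $k$th derivative is therefore at most $(Cj)^k\Pr[\tau=j]$ in absolute value. This justifies differentiation term by term.

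Let $\varphi_i$ be the probability mass function of the $i$th variable, and let $\partial,\partial'$ be first-order derivatives in $\lambda$. Evaluated at that variable, the ratios $s_i=\partial\varphi_i/\varphi_i$, $s_i'=\partial'\varphi_i/\varphi_i$ and $s_i''=\partial\partial'\varphi_i/\varphi_i$ have mean zero and bounded second moments. We have
\[
\partial\,\E\Phi=\E\Bigl[\Phi\sum_is_i\Bigr],\qquad
\partial\partial'\,\E\Phi=\E\Bigl[\Phi\Bigl(\sum_{i\ne j}s_is_j'+\sum_is_i''\Bigr)\Bigr].
\]
Terms with different index sets are orthogonal. The two multipliers of $\Phi$ thus have second moments $O(n)$ and $O(n^2)$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{The fading blocks}

The fading will consist of blocks. In a block, outages first build a backlog at $S_2$ that depends on both rates. Then $S_2$ drains this backlog while $S_1$ is busy. When $S_2$ empties, $S_1$ meets fewer collisions. By varying over time whether the packets of $S_1$ go to $R$ or to $D$, we make the flow into the relay a chosen function of that emptying time.

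Put $w=q_2/(1-q_2)$. Choose integers $b$, $a$ and $b'$, in this order, such that
\[
b>\max_K\frac{\lambda_2}{\mu_2-\lambda_2},\qquad a\min(\eta_1,\eta_2)\ge2b,\qquad
b'>\max_K\frac{y(\lambda)}{\mu_2-\lambda_2},
\]
where
\[
y(\lambda)=(2a+1)\lambda_2+w\lambda_1-(1-q_0)q_2 .
\]
Note that $y>0$ on $K$. The map
\[
m(\lambda)=\frac{1}{\mu_2-\lambda_2}\bigl(\lambda_2,\ \lambda_2+y(\lambda)\bigr)
\]
is a diffeomorphism of $\{\lambda_2<\mu_2\}$ onto an open set. Indeed, its first coordinate determines $\lambda_2$, and its second then determines $\lambda_1$. It sends $K$ into $\Omega=\{(u,v):0<u<b,\ 0<v-u<b'\}$.

Let $g\in C^3(K)$. By Stein's theorem~\cite[Ch.~VI]{stein}, a bounded Lipschitz domain has a linear extension operator that is bounded in all the Sobolev norms $W^{k,\infty}$. Extend $g/\pi$ in this way, multiply by a fixed cutoff, and compose with $m^{-1}$. This gives a function $F$ on $\mathbb R^2$, supported in a fixed compact subset of $\Omega$, with
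\begin{equation}\label{eq:F}
\pi\cdot(F\circ m)=g\ \text{ on }K,\qquad \|F\|_{W^{k,\infty}}\le C\|g\|_k\quad(k=2,3).
\end{equation}
For a positive integer $L$ and integers $n,s$, define
\[
\gamma(n,s)=L^2\Bigl[F\bigl(\tfrac nL,\tfrac sL\bigr)-F\bigl(\tfrac{n+1}L,\tfrac sL\bigr)-F\bigl(\tfrac nL,\tfrac{s+1}L\bigr)+F\bigl(\tfrac{n+1}L,\tfrac{s+1}L\bigr)\Bigr].
\]
The sum of $\gamma$ over $\mathbb Z^2$ is zero, and $|\gamma|\le C\|g\|_2$. For $L$ at least a constant $L_*\ge4$, it vanishes unless $0\le n<bL$ and $0\le s-n<b'L$. Put
\[
\gamma_0=\tfrac12\min\{(1-q_0)q_1,\ q_0(1-q_1)\},
\]
and fix $\varepsilon_0>0$ such that $\|g\|_2\le\varepsilon_0$ implies $|\gamma|\le\gamma_0/2$.

For $L\ge L_*$ and $\|g\|_2\le\varepsilon_0$, an \emph{$(L,g)$-block} is the following random string of link states. Draw $\sigma$ uniformly from $\{0,\dots,b'L-1\}$. Independently, declare the block an \emph{input} block or an \emph{output} block, with equal probabilities. The block has ten phases:
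\begin{center}
\small
\begin{tabular}{l|cccccccccc}
Phase&1&2&3&4&5&6&7&8&9&10\\\hline
Length&$L$&$aL$&$L$&$aL$&$\sigma$&$L$&$bL$&$(b'+1)L-\sigma$&$dL$&$d'L$\\
Connected&both&$S_1$&both&none&$S_2$&none&both&none&see below&both
\end{tabular}
\end{center}
A connected source has $H_{i3}=1$ and all other links are off, with the following exceptions, drawn independently in each slot.
\begin{itemize}
\item \emph{Phase 7, slot $n=0,\dots,bL-1$.} In an input block, $(H_{13},H_{10})=(0,1)$ with probability $(\gamma_0+\gamma(n,n+\sigma))/((1-q_0)q_1)$. In an output block, $H_{03}=1$ with probability $\gamma_0/(q_0(1-q_1))$.
\item \emph{Phase 9.} In an input block only $H_{10}$ can be on, and it is on with probability $q_0(1-q_1)/((1-q_0)q_1)$. In an output block $H_{03}=1$ and the other links are off.
\end{itemize}
Phase 9 serves only to raise $p_{03}$. We take $d=0$ unless $K\subset\mathcal W'$. In that case $q_0<\eta_1<q_1$, so the probability in phase 9 is less than one, and $d$ is chosen in (\ref{eq:d}) below.

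The block has length $\ell L$, where $\ell=2a+b+b'+4+d+d'$. We let $d'$ be the least integer with $d'\ge\alpha\ell$, so every block is admissible. As $d\to\infty$, the ratio $(\ell-d)/d$ tends to $\alpha/(1-\alpha)$. When $K\subset\mathcal W'$ this limit is below $1/2$, and we fix $d$ with
\begin{equation}\label{eq:d}
d/2>1+\ell-d .
\end{equation}

Two features of the blocks will be used. First, the law of $(G_1,G_2)$ in a block does not depend on $g$. Second, $I^t\ge0$ throughout an input block and $I^t\le0$ throughout an output block.

\subsection{The response of one block}

Let an $(L,g)$-block be preceded by an infinite sequence of admissible strings. These may be random, provided that they are independent of the block, the arrivals and the coins, and that their law does not involve $\lambda$. In the second dominant system, let $\Gamma^{(k)}(\lambda)$ be the expected sum of $I^t$ over the block when the sources start empty $k$ slots before it. Put $c_*=q_2/(2b')$.

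\begin{lemma}\label{lem:block}
The limit $\Gamma=\lim_k\Gamma^{(k)}$ exists in $C^3(K)$. There is a constant $C_1$, independent of $L$, $g$ and the preceding strings, such that
\[
\Bigl\|\frac{\Gamma}{c_*L}-g\Bigr\|_2\le C_1L^{-1/2}(1+\|g\|_3),\qquad
\Bigl\|\frac{\Gamma}{c_*L}\Bigr\|_3\le C_1L^6 .
\]
\end{lemma}

\begin{proof}
In this proof $Q_1,Q_2$ are the queues of the second dominant system. Call a polynomial in $\lambda$ \emph{negligible} if its degree is at most $CL$ and its maximum modulus on $K$ is at most $C\exp(-cL^{1/4})$. By (\ref{eq:markov}), its $C^3$ norm decays faster than any power of $L$.

\emph{Step 1: removing the past.} The systems defining $\Gamma^{(k)}$ and $\Gamma^{(k+1)}$ are both bounded by $\bar Q$ started empty $k+1$ slots before the block. They agree from the end of phase 1 onwards if $\bar Q$ visits $0$ within the preceding $k+L$ slots. Also $I^t=0$ in phase 1. Hence (\ref{eq:forget}) gives $\|\Gamma^{(k+1)}-\Gamma^{(k)}\|_0\le CLr^{k+L}$. This difference is a polynomial of degree $O(k+L)$. By (\ref{eq:markov}), $\Gamma$ exists and $\|\Gamma-\Gamma^{(0)}\|_3\le C$.

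Since $\|\Gamma^{(0)}\|_0\le\ell L$, the second claimed bound also follows from (\ref{eq:markov}). It remains to prove the first bound for $\Gamma^{(0)}$, so from now on the block starts empty.

\emph{Step 2: reduction to two passage times.} Outside an event of probability $Ce^{-cL}$, source $S_1$ receives more than $bL$ packets in phase 4 and is therefore backlogged throughout phases 5--7.

With the same exceptional probability, both sources are backlogged throughout phase 9, if it is present. Indeed, both gain at least $cL$ packets in phase 8. In phase 9, $S_2$ is not served, and $S_1$ is served with probability at most $q_0<\eta_1$. With both sources backlogged, the mean of $I^t$ in phase 9 is $\pm q_0(1-q_1)(1-q_2)$ for the two block types. These contributions cancel.

In slot $n$ of phase 7, given queues with $Q_1>0$, the mean of $I^t$ averaged over the two types is
\[
\tfrac12\gamma(n,n+\sigma)\bigl(1-q_2+q_2\one\{Q_2=0\}\bigr).
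\]
The source queues have the same law in both types up to the end of this phase. Averaging over $\sigma$ and using $\sum\gamma=0$, we get, up to a negligible term,
\begin{equation}\label{eq:sum}
\Gamma^{(0)}=\frac{c_*}{L}\sum_{n,s}\gamma(n,s)\,P(n,s-n).
\end{equation}
Here $P(n,\sigma)$ is the probability that $Q_2=0$ in slot $n$ of phase 7, when $Q_2$ is made to evolve as $V$ in phases 5 and 7.

Let $Y$ be the value of $Q_2$ at the end of phase 4, and start $V$ from $Y$. Let $Y'\sim\mathrm{Binomial}(L,\lambda_2)$ count the arrivals to $S_2$ in phase 6. Then phase 7 starts at level $V_\sigma+Y'$. The queue stays positive until it first comes down to $V_\sigma$. This takes a time $\theta_1$ that is a sum of $Y'$ independent copies of $\tau$ and is independent of $V_\sigma$. Afterwards the queue continues as $V$ does from time $\sigma$. Thus
\[
P(n,\sigma)=\Pr[n\ge\theta_1,\ V_{\sigma+n-\theta_1}=0],
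\]
with $V$ independent of $\theta_1$. The first zero of $V$ occurs at a time $\theta_Y$, which is a sum of $Y$ copies of $\tau$. Put $\theta_2=\theta_1+\theta_Y$. Then
\[
P(n,s-n)=\E\bigl[\one\{n\ge\theta_1,\ s\ge\theta_2\}\,\pi_{s-\theta_2}\bigr].
\]
Write $\pi_j=\pi+(\pi_j-\pi)$ and $\Theta=(\theta_1,\theta_2)/L$. The sums in (\ref{eq:sum}) telescope. Up to a negligible term,
\begin{equation}\label{eq:tele}
\frac{\Gamma^{(0)}}{c_*L}=\pi\,\E F(\Theta)+\frac1L\sum_{j\ge0}(\pi_j-\pi)\,\E F_j(\Theta),
\end{equation}
where $F_j(u,v)=L[F(u,v+j/L)-F(u,v+(j+1)/L)]$. By (\ref{eq:F}), the functions $F_j$ and their Lipschitz constants are bounded by $C$.

\emph{Step 3: moments of $Y$.} We claim that
\begin{equation}\label{eq:Y}
\|\E Y-Ly\|_2\le CL^{1/2},\qquad \|\Var Y\|_2\le CL^{3/2},\qquad \E|Y-Ly|^6\le CL^3 .
\end{equation}
Outside an event of probability $Ce^{-cL}$, source $S_2$ receives more than $L$ packets in phase 2. To prove (\ref{eq:Y}) we may therefore set $T_2=U_2$ in phase 3, allowing $Q_2$ to become negative. This changes the moments involved by negligible terms.

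In phase 3, the conditional mean increments of $Q_2$ and $Q_1$ are now
\[
\lambda_2-(1-q_0)q_2\bigl(1-q_1\one\{Q_1>0\}\bigr)\quad\text{and}\quad\lambda_1-\mu_1\one\{Q_1>0\}.
\]
So the conditional mean increment of $Q_2+wQ_1$ is the constant $\lambda_2+w\lambda_1-(1-q_0)q_2$. Let $t_i$ be the end of phase $i$, and write
\[
Y=M+B,\qquad B=Q_2^{t_1}+wQ_1^{t_2}-wQ_1^{t_3}.
\]
Then $M$ is the number of arrivals to $S_2$ in phases 2 and 4, plus the change of $Q_2+wQ_1$ in phase 3. Hence $M-Ly(\lambda)$ is a sum of $O(L)$ bounded martingale differences, and its sixth moment is $O(L^3)$.

The three queue lengths in $B$ have uniformly exponential tails by Lemma~\ref{lem:forget}. For $Q_1$ we use here that $S_1$ is connected throughout phases 1--3, so that $\bar Q_1$ behaves as over clear slots. This proves the third bound in (\ref{eq:Y}).

Let $j=\lceil L^{1/4}\rceil$. Outside an event of probability $Ce^{-cj}$, each of the three queue lengths equals a variable that is at most $j$ and depends only on the preceding $j$ slots. For $Q_2^{t_1}$, restart both sources empty at $t_1-j$ and apply (\ref{eq:forget}). For $Q_1^{t_2}$ and $Q_1^{t_3}$, source $S_2$ transmits according to its coin in the preceding $j$ slots, except with probability $Ce^{-cL}$. In those slots $Q_1$ follows the recursion of $\bar Q_1$, and we restart that recursion empty and apply (\ref{eq:forget}) again. These replacements change $\E B$ by a negligible term. Lemma~\ref{lem:score} now gives $\|\E B\|_2\le Cj^2\le CL^{1/2}$, and the same bound holds for the mean of each of the three queue lengths. Since $\E M=Ly$, the first bound in (\ref{eq:Y}) follows.

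The conditional variance of an increment in phase 3 is $v_0+v_1\one\{Q_1>0\}$, for fixed polynomials $v_0,v_1$ in $\lambda$. The mean increments of $Q_1$ determine the expected number of slots with $Q_1>0$. Therefore
\[
\Var M=2aL\lambda_2(1-\lambda_2)+Lv_0+\frac{v_1}{\mu_1}\bigl(L\lambda_1+\E Q_1^{t_2}-\E Q_1^{t_3}\bigr),
\]
and $\|\Var M\|_2\le CL$. Lemma~\ref{lem:score} gives $\|\E B^2\|_2\le CL$, so $\|\Var B\|_2\le CL$. Finally, for any fixed $\lambda^\circ\in K$,
\[
\Cov(M,B)=\E\bigl[(M-Ly(\lambda^\circ))B\bigr]-L\bigl(y(\lambda)-y(\lambda^\circ)\bigr)\E B .
\]
At $\lambda^\circ$, the variable inside the first expectation has second moment $O(L)$. By Lemma~\ref{lem:score}, the derivatives of that expectation of order at most two are $O(L^{3/2})$ there. The same holds for the second term, by the bound on $\E B$. This proves the second bound in (\ref{eq:Y}).

\emph{Step 4: conclusion.} We have $\E\theta_Y=\E Y\,\E\tau$ and $\Var\theta_Y=\E Y\Var\tau+\Var Y\,(\E\tau)^2$. The same formulas hold for $\theta_1$ with $Y'$ in place of $Y$, and $\theta_1,\theta_Y$ are independent. A centered sum of $O(L)$ copies of $\tau$ has sixth moment $O(L^3)$. So (\ref{eq:Y}) yields
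\begin{equation}\label{eq:Theta}
\|\E\Theta-m\|_2\le CL^{-1/2},\qquad \|\Cov\Theta\|_2\le CL^{-1/2},\qquad \E|\Theta-m|^6\le CL^{-3},
\end{equation}
where the first two bounds hold entry by entry. Since $Y,Y'\le CL$, the vector $\Theta$ is a fixed function of $O(L)$ independent variables of the kinds allowed in Lemma~\ref{lem:score}.

Fix $\lambda^\circ\in K$, and let $\Pi$ be the second-order Taylor polynomial of $F$ at $m(\lambda^\circ)$. Then $|F(x)-\Pi(x)|\le C\|g\|_3|x-m(\lambda^\circ)|^3$. By Lemma~\ref{lem:score} and (\ref{eq:Theta}), the derivatives of order at most two of $\E(F-\Pi)(\Theta)$ at $\lambda^\circ$ are bounded by $C\|g\|_3L\cdot L^{-3/2}$. Next,
\[
\E\Pi(\Theta)=\Pi(\E\Theta)+\tfrac12\operatorname{tr}\bigl(\nabla^2\Pi\,\Cov\Theta\bigr),
\]
which is within $CL^{-1/2}$ of $\Pi\circ m$ in $C^2(K)$. The functions $\Pi\circ m$ and $F\circ m$ agree to second order at $\lambda^\circ$. As $\lambda^\circ$ was arbitrary,
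\[
\|\E F(\Theta)-F\circ m\|_2\le CL^{-1/2}(1+\|g\|_3).
\]
Applying Lemma~\ref{lem:score} to $F_j(\Theta)-F_j(m(\lambda^\circ))$ gives $\|\E F_j(\Theta)\|_2\le CL^{1/2}$ for every $j$. Substituting these two bounds in (\ref{eq:tele}), and using (\ref{eq:pi}) and (\ref{eq:F}), proves the lemma.
\end{proof}

\subsection{Combining blocks of different lengths}\label{sub:combine}

Let $f\in C^3(K)$ with $\|f\|_2\le\varepsilon_0$. We cancel the error of each block with a longer one. The lengths are chosen first. Put $\beta_0=\|f\|_3$, and for $n\ge0$ choose an integer $L_n$ and define $\beta_{n+1}$ by
\[
L_n\ge\max(L_*,n^2),\qquad 2C_1L_n^{-1/2}(1+\beta_n)\le\varepsilon_0,\qquad \beta_{n+1}=2\beta_n+2C_1L_n^6 .
\]
The fading process is the stationary version of a sequence of i.i.d.\ blocks. With probability $2^{-n}/L_n$ a block is an $(L_n,g_n)$-block, where $g_n$ is defined below. With the remaining probability, which is at least $1/2$, it is the \emph{unit block}: one slot in which only $H_{13}$ and $H_{23}$ are on. The mean block length $\bar\ell$ is at most $1+2\ell$.

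Let $\xi^t$ consist of the current string and the position in it, and let $\xi^*$ be the unit block. This countable chain is irreducible, aperiodic and positive recurrent. Condition (\ref{eq:standing}) holds on $K$, because $\Pr[G_i^t=1]\ge\alpha>\rho_0$ and $H_{03}$ is sometimes on in phase 7.

The law of $(G_1,G_2)$, and hence that of the source queues in the second dominant system, is already fixed by the $L_n$. The steady-state response $\Gamma_n$ of an $(L_n,g_n)$-block therefore depends on $g_n$ but on no other $g_k$. So we may define recursively
\[
g_0=f,\qquad g_{n+1}=2\Bigl(g_n-\frac{\Gamma_n}{c_*L_n}\Bigr).
\]
By Lemma~\ref{lem:block} and induction, $\|g_n\|_2\le\varepsilon_0$ and $\|g_n\|_3\le\beta_n$, so all the blocks are well defined. The drift is the steady-state mean sum of $I^t$ per block, divided by $\bar\ell$. The unit block contributes nothing. Hence, on all of $K$,
\begin{equation}\label{eq:exact}
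\bar\ell\,\Delta=\sum_{n\ge0}\frac{2^{-n}}{L_n}\Gamma_n=c_*\sum_{n\ge0}\bigl(2^{-n}g_n-2^{-n-1}g_{n+1}\bigr)=c_*f .
\end{equation}

\subsection{The case of zero drift}

Lemma~\ref{lem:criterion} does not decide the points where $f=0$. They need a separate argument, because the relay affects its own input when it empties.

\begin{lemma}\label{lem:zero}
For the fading process of Section~\ref{sub:combine}, the relay queue is unstable at every $\lambda\in K$ with $\Delta(\lambda)=0$.
\end{lemma}
\begin{proof}
Let $Z_k$ be the value of $\bar Q$ after $k$ blocks. By (\ref{eq:lyap}), $\E[\Psi(Z_{k+1})\mid Z_k]\le r\Psi(Z_k)+C$. Thus $\sup_k\E\Psi(Z_k)\le C$ when $Z_0=0$. By Jensen's inequality, $\log\Psi(Z_k)$ has mean increment at most $-c$ outside a finite set. The state $0$ is accessible from everywhere through unit blocks. By Foster's criterion and Wald's identity, the mean number of slots that $Z$ takes to go from $z$ to $0$ is at most $C(1+\log\Psi(z))$.

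Start at a block boundary with $\bar Q=0$ and $Q_0=x\ge1$. Let $\Sigma_k$ be the sum of $I^t$ over the first $k$ blocks, and let $N=\min\{k:x+\Sigma_k\le0\}$. The partial sums of $I^t$ are monotone within each block. The relay queue of the original system is therefore nonempty throughout the first $N-1$ blocks, and it takes at least $N$ slots to empty. We claim that
\begin{equation}\label{eq:long}
\E N\ge ce^{cx}.
\end{equation}

We may assume $\E N<\infty$. Let $N'$ be the first $k\ge N$ with $Z_k=0$. The sums of $I^t$ over the successive excursions of $Z$ from $0$ are i.i.d.\ and integrable, with mean zero because $\Delta=0$. The number of excursions up to $N'$ is a stopping time and is at most $N$. Wald's identity gives $\E\Sigma_{N'}=0$. Consequently,
\[
x\le\E[\Sigma_{N'}-\Sigma_N]\le C\bigl(1+\E\log\Psi(Z_N)\bigr).
\]
Since $\Psi(Z_N)\le N^2\sum_{k\ge1}\Psi(Z_k)/k^2$, Jensen's inequality gives $\E\log\Psi(Z_N)\le2\log\E N+C$. This proves (\ref{eq:long}).

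Now start the original system from $o_0$. With probability at least $c2^{-n}/L_n$, nothing arrives in the first slot and the next block is an input $(L_n,g_n)$-block. Condition on this event. Each slot of phase 7 has
\[
U_1=1,\qquad U_0=U_2=0,\qquad (H_{13},H_{10})=(0,1)
\]
with probability at least $\gamma_0(1-q_2)/2$, independently given $\sigma$. As before, $S_1$ is backlogged throughout phase 7 except with probability $Ce^{-cL_n}$. Nothing leaves the relay during an input block. So the block ends with $Q_0\ge cL_n$, except with probability $Ce^{-cL_n}$.

The block also ends with $\bar Q=0$ with probability at least $c$. Indeed, for a suitable constant $j$, (\ref{eq:forget}) gives a visit to $0$ in its last $j$ slots with probability at least $1/2$, and it suffices that nothing arrives after the first such visit.

By (\ref{eq:long}), the mean return time to $o_0$ is therefore at least $c2^{-n}L_n^{-1}e^{cL_n}$ for all large $n$. Since $L_n\ge n^2$, it is infinite, and Lemma~\ref{lem:criterion} applies.
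\end{proof}

\subsection{Proofs of Theorems~\ref{thm:open} and~\ref{thm:finite}}

Every closed subset of $\mathbb R^2$ is the zero set of a nonnegative smooth function~\cite{whitney}. Taking the difference of two such functions, we obtain a smooth $f$ that is negative on $\mathcal O$, zero on its boundary and positive outside its closure. Scale it so that $\|f\|_2\le\varepsilon_0$, and use the process of Section~\ref{sub:combine}. By (\ref{eq:exact}) and Lemmas~\ref{lem:criterion} and~\ref{lem:zero}, the network is stable on $K\cap\mathcal O$ and the relay queue is unstable on $K\setminus\mathcal O$.

For Theorem~\ref{thm:finite}, take a smooth $f$ with $\|f\|_2\le\varepsilon_0$ that is negative on $\mathcal K_s$ and positive on $\mathcal K_u$. Use only $(L,f)$-blocks, with probability $1/L$, and unit blocks. This fading process is finite-state. By Lemma~\ref{lem:block}, $\bar\ell\Delta/c_*\to f$ uniformly on $K$ as $L\to\infty$. For large $L$ the drift has the required signs on both compact sets, and Lemma~\ref{lem:criterion} applies.

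Finally, let $K\subset\mathcal W'$. Put $\nu=2$ for the first process and $\nu=1$ for the second. On average a block has at least $\nu d/2$ slots with $H_{03}=1$. For each source it has on average at most $1+\nu(\ell-d)$ slots with $H_{i3}=1$. By (\ref{eq:d}), $p_{03}>\max(p_{13},p_{23})$. \qed

\section{Numerical Results}\label{sec:numerical}

We now prove Theorem~\ref{thm:GE} by bounding the drift at the two rate pairs. Put $\kappa=1-q_0=0.985$. Then $\lambda_1=0.024\kappa$, and $\lambda_2$ is $0$ or $0.12\kappa$. Since $\mu_1=\mu_2=\kappa/4$, $\Pr[G_1=1]=0.525$ and $\Pr[G_2=1]=0.5$, condition (\ref{eq:standing}) holds at both pairs.

Consider the second dominant system in steady state. Let $\mathcal B$ be the event $H_{13}=0$, and put
\[
x_i=\Pr[\mathcal B,\,T_i=1,\,T_{3-i}=0],\quad x_i'=\Pr[\mathcal B^c,\,T_i=1,\,T_{3-i}=0],\quad z=\Pr[T_1=T_2=0].
\]
Then
\[
\Delta=\kappa x_1/20-q_0z .
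\]
If $\E Q_i<\infty$, stationarity of $\E[Q_i\one_{\mathcal B}]$ gives $|\E[(Q_i^{t+1}-Q_i^t)\one\{H_{13}^t=0\}]|\le\varepsilon\E Q_i$. The departure rates of $S_i$ on $\mathcal B$ and on $\mathcal B^c$ are thus each within $\varepsilon\E Q_i$ of $\lambda_i/2$. A single Bernoulli queue with arrival rate $\lambda$ and service probability $\mu$ has mean length $\lambda(1-\lambda)/(\mu-\lambda)$, which is at most $24$ at load $0.96$.

\emph{The lighter load.} Let $\lambda_2=0$. Then $Q_1$ is bounded by a single queue with service probability $\kappa/40$, whose load is $0.96$. Hence $\kappa x_1/20\ge0.012\kappa-24\varepsilon$. Since $z\le1-x_1$,
\[
\Delta\ge(0.012\kappa-24\varepsilon)\Bigl(1+\frac{20q_0}{\kappa}\Bigr)-q_0\ge0.00042-32\varepsilon>0 .
\]

\emph{The heavier load.} Let $\lambda_2=0.12\kappa$. Then $Q_2$ is bounded by a single queue with service probability $\kappa/8$, whose load is also $0.96$. The departure rates of $S_2$ on $\mathcal B$ and $\mathcal B^c$ are $\kappa x_2/2$ and $\kappa x_2'/2$. So $x_2$ and $x_2'$ are within $49\varepsilon$ of $0.12$.

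In any queue state, exactly one source transmits with probability at most $1/2$. Thus $x_1+x_2\le1/4$, and $x_1\le0.13+49\varepsilon$. Both sources are silent with probability at least $1/4$, so $\mathcal B$ contributes at least $1/8$ to $z$. The contribution of $\mathcal B^c$ is $1/2-x_2'-\Pr[\mathcal B^c,T_1=1]$, and $\Pr[\mathcal B^c,T_1=1]\le2x_1'\le2\lambda_1/\kappa=0.048$. Hence $z\ge0.457-49\varepsilon$, and
\[
\Delta\le0.04925(0.13+49\varepsilon)-0.015(0.457-49\varepsilon)\le-0.00045+4\varepsilon<0 .
\]
Lemma~\ref{lem:criterion} now gives Theorem~\ref{thm:GE}. \qed

When $S_1$ is alone, it keeps up with its arrivals during a fade and sends about half of its packets through the relay. When $S_2$ is active, collisions hold many of these packets at $S_1$ until its direct link recovers. The flow into the relay drops from more than $0.0115$ to less than $0.0065$ packets per slot, and this outweighs the relay's loss of idle slots.

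With the success probabilities of the example, the conditions defining $\mathcal R^1_{IN}\cap\mathcal R^R_{IN}$ in~\cite{pket} reduce on the axis $\lambda_2=0$ to $4\lambda_1<1$, $\lambda_1/21<1/4$ and $\lambda_1/21<0.00375$. The unstable pair satisfies all three. That inner bound therefore does not extend to links with memory.

\section{Conclusions}\label{sec:conclusions}

We studied the two-source relay network of~\cite{pket} under fading with memory. On compact subsets of the triangle $\mathcal W$, countable-state Markov fading can make the stability region equal to any open set, and finite-state fading can separate any two disjoint compact sets into stable and unstable rates. Even with one Gilbert--Elliott link, stability at a given load does not imply stability at lighter loads.

The general construction uses dependent links and long blocks, and the drifts it produces are small. It remains open which regions occur when the links are independent, and how many fading states are needed for a given number of components.

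\end{document}
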